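\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\covar}{\operatorname{Cov}}
\newcommand{\ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tM}{\tilde M}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[thm]

\title{On Negative Dependence and Concentration in the Environment of Edge-Reinforced Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge-reinforced random walk (ERRW) on a finite graph is a Markov chain with a random transition matrix $P$, whose law is given by the ``magic formula''. Ding and Anantharam~\cite{da} estimate the initial weights from the fact that the products $U_e=P_{ij}P_{ji}$ are negatively correlated on adjacent edges. We show that the whole field $U$, which determines $P$, is negatively associated on every graph. It also satisfies a sharp Efron--Stein inequality and a Bernstein bound for Lipschitz functions, and its unrooted version satisfies Poincar\'e and log-Sobolev inequalities. No constant depends on the size, the degrees or the shape of the graph. For the Sabot--Tarr\`es--Zeng random potential we prove conditional negative association, negative regression, and a Poincar\'e inequality with constant $8$ for all graphs and all weights. The main observation is that the effect of one step of the walk on the posterior can be undone by randomly changing a single coordinate.
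\end{abstract}

\section{Introduction}

A long trajectory of a Markov chain reveals its transition matrix. For an edge-reinforced random walk, the matrix $P$ revealed in this way is itself random, so a trajectory supplies only one sample of a high-dimensional random object. Ding and Anantharam~\cite{da} showed that one sample cannot determine the initial edge weights. They then recovered the weights from many trajectories, using the variables
\[
U_e:=P_{ij}P_{ji},\qquad e=\{i,j\}.
\]
Their estimator rests on a pattern in the second moments: $U_e$ and $U_{e'}$ are uncorrelated when the two edges are disjoint, and negatively correlated when they share a vertex \cite[Lemma 2.1]{da}.

Second moments control linear statistics of $U$. Most features of the environment, its spectrum for instance, are nonlinear functions of all the coordinates, and the coordinates are tied together by a global constraint. The environment even has a phase transition: on $\mathbb Z^d$, $d\ge3$, it is localized for small initial weights \cite{st,ack} and delocalized for large ones \cite{dst}. This leads us to the following question.

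\begin{center}
\noindent\fbox{\parbox{0.9\textwidth}{\emph{Does the negative correlation of the $U_e$ extend to arbitrary monotone statistics? Does a single environment concentrate as well as a family of independent edge variables, whatever the graph?}}}
\end{center}

We answer both parts affirmatively. Throughout, $G=(V,E)$ is a finite connected simple graph with $n\ge2$ vertices, $v_0\in V$ is the starting point, and $A=(a_e)_{e\in E}$ is a vector of positive weights. For any vector $(c_e)_{e\in E}$ we write $c_v:=\sum_{e\ni v}c_e$. The edge local time $L_t^e$ is $a_e$ plus the number of crossings of $e$, in either direction, in the first $t$ steps. The ERRW $(X_t)_{t\ge0}$ leaves $X_t$ through an incident edge $e$ with probability proportional to $L_t^e$. We write $\E^{v_0,A}$, or just $\E$, for its expectation and $(\F_t)$ for its filtration.

\subsection{The random environment and its edge variables}

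The magic formula of Coppersmith and Diaconis \cite{kr,mor} states that ERRW is a mixture of the Markov chains $P_{ij}=W_{ij}/W_i$. With the conductance of one reference edge fixed at $1$, the other conductances have density
\begin{equation}\label{eq:magic}
Z_{v_0,A}^{-1}\,\frac{w_{v_0}^{1/2}\prod_e w_e^{a_e-1}}{\prod_v w_v^{(a_v+1)/2}}\sqrt{\sum_{T}\prod_{e\in T}w_e},
\qquad
Z_{v_0,A}=\frac{\pi^{(n-1)/2}}{2^{1-n+\sum_e a_e}}\,\frac{\prod_e\Gamma(a_e)}{\prod_v\Gamma(s_v)}.
\end{equation}
Here $T$ runs over spanning trees and $s_v:=\frac12(a_v+1-\ind_{v=v_0})$; see \cite{stz} for the normalization. Almost surely every edge is crossed infinitely often, and $P$ is the limit of the empirical transition frequencies.

It is convenient to take square roots and work with
\[
M_e:=\sqrt{U_e}=\frac{W_e}{\sqrt{W_iW_j}}\in(0,1].
\]
We identify a vector $m\in(0,1]^E$ with the symmetric matrix that has entries $m_e$ on the edges and zeros elsewhere. The matrix $M$ is similar to $P$, so its largest eigenvalue is $1$. Its Perron vector is $(\sqrt{W_v})_v$, so $M$ determines $P$. Taking the ratio $Z_{v_0,A+k}/Z_{v_0,A}$, as in \cite{da}, gives
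\begin{equation}\label{eq:mom}
\E^{v_0,A}\prod_e M_e^{k_e}=\frac{\prod_e 2^{-k_e}(a_e)_{k_e}}{\prod_v (s_v)_{k_v/2}},\qquad k\in[0,\infty)^E,
\end{equation}
where $(x)_k:=\Gamma(x+k)/\Gamma(x)$. These moments determine the law of $M$.

We also use an unrooted version of $M$. Let $\tM:=\tilde\beta/2$, where $\tilde\beta$ is the normalized edge field of \cite[Section 2.4.3]{da}. It is shown there that $\tM$ has a density on $(0,1]^E$ proportional to
\begin{equation}\label{eq:unrooted}
\det(I-m)^{-1/2}\,\ind(I-m\succ0)\prod_e m_e^{a_e-1},
\end{equation}
and that its moments are given by \eqref{eq:mom} with $s_v=\frac12(a_v+1)$ at every vertex.

\subsection{The dependence problem of interest}

``Increasing'' will mean nondecreasing in each coordinate. A random vector $Y$ is \emph{negatively associated} \cite{jp} if $\covar(f(Y),g(Y))\le0$ whenever $f$ and $g$ are bounded measurable increasing functions that depend on disjoint sets of coordinates. Write
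\[
D_e:=m_e\frac{\partial}{\partial m_e},\qquad \Psi_1(a):=\sum_{j\ge0}\frac1{(a+j)^2},\qquad \ent(Y):=\E[Y\log Y]-\E Y\log\E Y .
\]
The number $\Psi_1(a)$ is the variance of the logarithm of a $\Gamma(a,1)$ variable. Our results are as follows.

\begin{enumerate}
\item The field $U$ is negatively associated for all $G$, $v_0$ and $A$ (Theorem~\ref{thm:na}). The entries of $P$ have this property only when $G$ is a tree (Lemma~\ref{lem:tree}).

\item The environment satisfies an Efron--Stein inequality with the best possible constant (Theorem~\ref{thm:es}). The unrooted field satisfies
\[
\var f(\tM)\le 2\sum_e\Psi_1(a_e/2)\,\E\big[(D_ef(\tM))^2\big]
\]
and a log-Sobolev inequality (Theorem~\ref{thm:grad}). Lipschitz functions of $(\log U_e)_e$ obey a Bernstein bound with no dependence on the graph (Theorem~\ref{thm:tail}).

\item The random potential $\psi$ of Sabot, Tarr\`es and Zeng \cite{stz}, with arbitrary fixed edge weights, is conditionally negatively associated and has negative regression (Theorem~\ref{thm:psi}). It satisfies $\var f(\psi)\le8\sum_i\E[\psi_i(\partial_if(\psi))^2]$ (Theorem~\ref{thm:psipoin}).
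\end{enumerate}
In particular, one trajectory does determine the macroscopic statistics of the model, such as its expected spectral distribution (Corollary~\ref{cor:single}).

The closest earlier results concern trees, or low-order moments. On a tree the rows of $P$ are independent Dirichlet vectors \cite{pem88}, and negative association is then classical \cite{jp}. On a general graph, the second moments of $U$ were computed in \cite{da}, and the exponential family with sufficient statistic $\log M$ was studied in \cite{da2}. Formula \eqref{eq:mom} shows that vertex-disjoint sets of edges carry independent variables. This gives tail bounds for sums, at the cost of a factor of the maximum degree, but it does not treat general functions. For $\psi$, independence of non-adjacent sets is in \cite{stz}. Its covariances and conditional laws were found by Letac and Weso\l owski \cite{lw}, and the conditional laws also by Sabot and Zeng \cite{sz}. Poudevigne \cite{pou} proved a monotonicity in the weights for the exponentiated hyperbolic field, in the convex order. We know of no earlier proof of negative association, or of a graph-independent Poincar\'e inequality, for either field on graphs with cycles.

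Several general techniques are borrowed. Martingales with nonpositive covariation have been used to prove negative dependence of rounding schemes \cite{djr,psv}. Decomposing variance and entropy along a sequence of posteriors is the method of localization schemes \cite{ce}. The route from a modified log-Sobolev inequality to a Bernstein bound is that of Bobkov and Ledoux \cite{bl}. What makes these techniques apply to the magic formula is Lemma~\ref{lem:step}.

\section{Dependence in the environment of Edge-Reinforced Random Walks}

\subsection{The transition probabilities are the wrong coordinates}

Each row of $P$ sums to one, so one might first look for negative dependence among the entries of $P$. Any cycle rules this out.

\begin{lem}[Entries of $P$]\label{lem:tree}
The family $(P_{ij})_{i\sim j}$ is negatively associated if and only if $G$ is a tree.
\end{lem}

\begin{proof}
On a tree the rows are independent Dirichlet vectors \cite{pem88}. Dirichlet vectors are negatively associated, and so are unions of independent negatively associated families \cite{jp}.

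Now suppose that the entries are negatively associated and that $i$ lies on a cycle, with neighbors $j,k$ on that cycle. Let $g$ be a monomial in the entries outside row $i$. The numbers $\covar(P_{il},g)$, $l\sim i$, are nonpositive and sum to zero, so they all vanish. Hence the conditional mean of $P_{il}$ given the other rows is $\E P_{il}$. The ratio $R:=P_{ij}/P_{ik}=W_{ij}/W_{ik}$ telescopes around the cycle into a function of the other rows. Conditioning the identity $P_{ij}=RP_{ik}$ on those rows gives $R=\E P_{ij}/\E P_{ik}$ almost surely. This contradicts the existence of the density \eqref{eq:magic}.
\end{proof}

\subsection{Undoing one step of the walk}

For $m\in(0,1]^E$ and $y\ge0$, let $m^{e,y}$ be $m$ with its $e$-th coordinate multiplied by $\ee^{-y}$. For $b>0$ define
\[
K_{e,b}f(m):=\int_0^\infty b\,\ee^{-by}f(m^{e,y})\,dy .
\]
Thus $K_{e,b}$ multiplies coordinate $e$ by an independent $\mathrm{Beta}(b,1)$ variable and averages. Let $e_t:=\{X_t,X_{t+1}\}$ be the next edge crossed after time $t$, and let $b_t:=L_t^{e_t}$ be its weight before the crossing.

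\begin{lem}[One-step identity]\label{lem:step}
For every bounded measurable $f$ on $(0,1]^E$, the random variable
\[
F_t^\circ:=\E\big[K_{e_t,b_t}f(M)\mid\F_{t+1}\big]
\]
is $\F_t$-measurable.
\end{lem}

\begin{proof}
For $e=\{v,u\}$ we have $P_{vu}=M_e\sqrt{W_u/W_v}$. Multiplying the density \eqref{eq:magic} with parameters $(v,A)$ by $P_{vu}$ therefore gives a multiple of the density with parameters $(u,A+\ind_e)$. By induction, the law of $W$ given $\F_t$ has parameters $(X_t,L_t)$. This is the conjugacy of Diaconis and Rolles \cite{dr}. It remains to show, for all $v$ and $A$, that $\E^{u,A+\ind_e}[K_{e,a_e}f(M)]$ is the same for all edges $e=\{v,u\}$ at $v$.

Let $(s_x)$ and $(s'_x)$ be the vertex parameters belonging to $(v,A)$ and $(u,A+\ind_e)$. Then
\[
s'_v=\tfrac12(a_v+2)=s_v+1,\qquad s'_u=\tfrac12(a_u+1)=s_u,
\]
and the other parameters are unchanged. At $u$, the added weight is exactly cancelled by the arrival of the root. So $s'=s+\ind_v$ does not depend on $e$. Since $(a_e+1)_{k_e}=(a_e)_{k_e}(a_e+k_e)/a_e$, formula \eqref{eq:mom} gives
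\[
\E^{u,A+\ind_e}\prod_{e'}M_{e'}^{k_{e'}}
=\frac{a_e+k_e}{a_e}\cdot\frac{\prod_{e'}2^{-k_{e'}}(a_{e'})_{k_{e'}}}{\prod_x(s'_x)_{k_x/2}} .
\]
The $k_e$-th moment of $\mathrm{Beta}(a_e,1)$ is $a_e/(a_e+k_e)$. Multiplying $M_e$ by such a variable removes the first factor. The resulting moments, and hence the resulting law on $[0,1]^E$, do not depend on $e$.
\end{proof}

The next lemma lets us pass between the rooted and unrooted fields.

\begin{lem}[Removing the root]\label{lem:root}
\emph{(a)} Attach to $v_0$ a pendant edge of weight $1$, and start the walk at $v_0$. The restriction to $E$ of the field $M$ of the enlarged graph has the law of $\tM$.

\emph{(b)} Let $\xi\sim\mathrm{Beta}(a_{v_0}/2,1/2)$ be independent of $M$. Multiplying $M_e$ by $\sqrt\xi$ for every $e\ni v_0$ produces a field with the law of $\tM$.
\end{lem}

\begin{proof}
Both operations replace $s_{v_0}$ by $s_{v_0}+\frac12$ in \eqref{eq:mom} and change nothing else. For (b), use $\E\xi^{k}=(s_{v_0})_k/(s_{v_0}+\frac12)_k$.
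\end{proof}

\subsection{Negative association}

\begin{thm}[Negative association of the environment]\label{thm:na}
For every $G$, $v_0$ and $A$, the field $(U_e)_{e\in E}$ is negatively associated. So is $(\tilde\beta_e)_{e\in E}$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:root}(a) it suffices to treat $M$. Let $f$ and $g$ be bounded and increasing, and let them depend on disjoint sets of edges $S$ and $S'$. Put $F_t:=\E[f(M)\mid\F_t]$ and $G_t:=\E[g(M)\mid\F_t]$, and define $F_t^\circ$, $G_t^\circ$ as in Lemma~\ref{lem:step}. The variable
\[
\Delta_t:=F_{t+1}-F_t^\circ=\E\big[(f-K_{e_t,b_t}f)(M)\mid\F_{t+1}\big]
\]
is nonnegative because $f$ is increasing, and it vanishes unless $e_t\in S$. Likewise $\Delta'_t:=G_{t+1}-G_t^\circ$ is nonnegative and vanishes unless $e_t\in S'$. Hence $\Delta_t\Delta_t'=0$. Since $F_t^\circ$ and $G_t^\circ$ are $\F_t$-measurable,
\[
\covar(F_{t+1},G_{t+1}\mid\F_t)=-\E[\Delta_t\mid\F_t]\,\E[\Delta'_t\mid\F_t]\le0 .
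\]
The trajectory determines $M$, so the bounded martingales $F_t$ and $G_t$ converge to $f(M)$ and $g(M)$. Therefore $\covar(f(M),g(M))=\sum_t\E\covar(F_{t+1},G_{t+1}\mid\F_t)\le0$.
\end{proof}

\subsection{Non-asymptotic concentration}

We now drop monotonicity. We first bound variance and entropy by the effect of changing one coordinate at a time, and then convert these bounds into gradient form.

\subsubsection{An Efron--Stein inequality}

\begin{thm}[One edge at a time]\label{thm:es}
Let $f$ and $h$ be bounded measurable functions on $(0,1]^E$, with $\inf h>0$. Then
\begin{align}
\var f(M)&\le\sum_{e\in E}\sum_{j\ge0}\E\big[(f-K_{e,a_e+j}f)^2(M)\big],\label{eq:es}\\
\ent h(M)&\le\sum_{e\in E}\sum_{j\ge0}\E\bigg[\frac{(h-K_{e,a_e+j}h)^2}{K_{e,a_e+j}h}(M)\bigg].\label{eq:ent}
\end{align}
Both inequalities also hold with $\tM$ in place of $M$.
\end{thm}

\begin{proof}
Keep the notation $F_t$, $F_t^\circ$. Almost surely, the sequence $(e_t,b_t)_{t\ge0}$ takes each value $(e,a_e+j)$, with $e\in E$ and $j\ge0$, exactly once. For a convex function $\Theta\ge0$ of two variables, Jensen's inequality conditional on $\F_{t+1}$ therefore gives
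\begin{equation}\label{eq:jensen}
\sum_t\E\,\Theta(F_{t+1},F_t^\circ)\le\E\sum_t\Theta\big(f(M),K_{e_t,b_t}f(M)\big)=\sum_{e,j}\E\,\Theta\big(f(M),K_{e,a_e+j}f(M)\big).
\end{equation}
By Lemma~\ref{lem:step},
\[
\var f(M)=\sum_t\E\var(F_{t+1}\mid\F_t)\le\sum_t\E(F_{t+1}-F_t^\circ)^2 .
\]
Taking $\Theta(x,c)=(x-c)^2$ proves \eqref{eq:es}.

For a positive random variable $Y$ and a constant $c>0$ we have
\[
\ent Y\le\E[Y\log(Y/c)-Y+c]\le\E[(Y-c)^2/c].
\]
The first bound holds because the middle expression is minimized at $c=\E Y$, and the second because $\log x\le x-1$. Now let $f=h$. The entropy of $h(M)$ is the sum over $t$ of the expected conditional entropies of $F_{t+1}$ given $\F_t$. Bound each of them using $c=F_t^\circ$, and apply \eqref{eq:jensen} to the convex function $\Theta(x,c)=(x-c)^2/c$. This proves \eqref{eq:ent}.

For $\tM$, use Lemma~\ref{lem:root}(a). The terms belonging to the pendant edge vanish.
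\end{proof}

\begin{rem}[Sharpness]\label{rem:sharp}
By truncation, \eqref{eq:es} extends to $f(m)=\sum_ec_e\log m_e$. Here $f-K_{e,b}f=c_e/b$, so the right side equals $\sum_ec_e^2\Psi_1(a_e)$. Differentiating the logarithm of \eqref{eq:mom} twice gives
\[
\var f(M)=\sum_ec_e^2\Psi_1(a_e)-\tfrac14\sum_vc_v^2\Psi_1(s_v),
\]
and similarly for $\tM$. If $c$ alternates between $1$ and $-1$ around an even cycle and vanishes elsewhere, then every $c_v$ is zero. Thus \eqref{eq:es} is attained on every graph that contains an even cycle, for all weights.
\end{rem}

\subsubsection{Poincar\'e and log-Sobolev inequalities}

The right sides in Theorem~\ref{thm:es} evaluate $f$ at shifted points, so we must compare the shifted law of $\tM$ with the original one. We use the following elementary bound. If $k\ge0$ is nonincreasing on $(0,\ell)$, then
\begin{equation}\label{eq:cheb}
\int_0^\ell k(y)\sqrt{\frac{\ell}{\ell-y}}\,dy\le2\int_0^\ell k(y)\,dy .
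\end{equation}
This is Chebyshev's integral inequality, since the square root is increasing and has average $2$.

\begin{lem}[Shifting one coordinate]\label{lem:shift}
Let $g\ge0$ be measurable on $(0,1]^E$ and let $k\ge0$ be nonincreasing on $(0,\infty)$. For every edge $e$,
\[
\E\int_0^\infty g(\tM^{e,y})\,\ee^{-a_ey}k(y)\,dy\le2\,\E\bigg[g(\tM)\int_0^{\log(1/\tM_e)}k(y)\,dy\bigg].
\]
\end{lem}

\begin{proof}
Let $e=\{i,j\}$ and condition on all other coordinates. Let $m^0$ be the matrix with these coordinates and with $0$ on $e$. The largest eigenvalue of a nonnegative matrix is monotone in its entries, so $C:=(I-m^0)^{-1}$ is positive definite. Put $d:=\sqrt{C_{ii}C_{jj}}>|C_{ij}|$. The determinant formula for a rank-two perturbation gives
\[
\frac{\det(I-m)}{\det(I-m^0)}=(1-m_eC_{ij})^2-m_e^2d^2=\Big(1-\frac{m_e}r\Big)(1+cm_e),
\]
where $r:=1/(d+C_{ij})>0$ and $c:=d-C_{ij}>0$. Thus $I-m\succ0$ exactly when $m_e<r$. The minor $1-m_e^2$ shows that $r\le1$. By \eqref{eq:unrooted}, the conditional density of $x=\log\tM_e$ is
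\[
p(x)\propto\ee^{a_ex}\,(1-\ee^x/r)^{-1/2}(1+c\,\ee^x)^{-1/2},\qquad x<\log r .
\]
Let $\ell:=\log r-x\le-x$. Since $(1-\ee^{-u})/u$ is decreasing in $u$, for $0<y<\ell$ we have
\[
\frac{p(x+y)}{p(x)}\le\ee^{a_ey}\sqrt{\frac{1-\ee^{-\ell}}{1-\ee^{-(\ell-y)}}}\le\ee^{a_ey}\sqrt{\frac{\ell}{\ell-y}} .
\]
View $g$ as a function of $x$. After a change of variables, the conditional version of the left side of the lemma is $\int g(x)\int_0^\ell p(x+y)\ee^{-a_ey}k(y)\,dy\,dx$. Insert the last bound and apply \eqref{eq:cheb}.
\end{proof}

\begin{thm}[Gradient inequalities]\label{thm:grad}
Let $f$ be continuously differentiable on $(0,1]^E$, with $f$ and all $D_ef$ bounded. With every function evaluated at $\tM$, the following hold.
\begin{enumerate}
\item[\emph{(a)}] $\displaystyle\var f\le2\sum_e\Psi_1(a_e/2)\,\E[(D_ef)^2]$.
\item[\emph{(b)}] $\displaystyle\ent(f^2)\le\sum_e\frac8{a_e}\,\E\Big[\Big(1+\log\frac{1+a_e}{\tM_e}\Big)(D_ef)^2\Big]\le8\sum_e\frac{1+\log(1+a_e)}{a_e}\,\E\Big[\Big(\frac{\partial f}{\partial m_e}\Big)^2\Big]$.
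\item[\emph{(c)}] If $|D_ef|\le a_e/2$ on $(0,1]^E$ for all $e$, then $\displaystyle\ent(\ee^f)\le3\sum_e\Psi_1(a_e/4)\,\E[(D_ef)^2\ee^f]$.
\end{enumerate}
\end{thm}

\begin{proof}
We bound the terms of \eqref{eq:es} and \eqref{eq:ent} one by one. Fix $e$ and $j$, and write $a=a_e$, $b=a+j$, $D=D_e$, $K=K_{e,b}$ and $g_y(m)=g(m^{e,y})$. Integrals are over $y\in(0,\infty)$. Since $\partial_yf_y=-(Df)_y$, integration by parts gives
\begin{equation}\label{eq:parts}
f-Kf=\int\ee^{-by}(Df)_y\,dy .
\end{equation}

(a) Let $c=j+a/2$, so that $2b=c+(a+c)$. By Cauchy--Schwarz,
\[
(f-Kf)^2\le\frac1c\int\ee^{-ay}\ee^{-cy}(Df)_y^2\,dy .
\]
By Lemma~\ref{lem:shift}, the expectation is at most $2c^{-2}\E[(Df)^2]$. Sum over $j$ and $e$ in \eqref{eq:es}.

(b) Let $h=f^2+\epsilon$ with $\epsilon>0$, so that $(Dh)^2\le4h(Df)^2$. By \eqref{eq:parts} and Cauchy--Schwarz,
\[
\frac{(h-Kh)^2}{Kh}=\frac{\big(\int\ee^{-by}(Dh)_y\,dy\big)^2}{b\int\ee^{-by}h_y\,dy}\le\frac4b\int\ee^{-ay}\ee^{-jy}(Df)_y^2\,dy .
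\]
Lemma~\ref{lem:shift} bounds the expectation by $\frac8a\E[\log(1/\tM_e)(Df)^2]$ if $j=0$, and by $\frac{8}{j(a+j)}\E[(Df)^2]$ if $j\ge1$. Comparison with an integral gives $\sum_{j\ge1}\frac a{j(a+j)}\le1+\log(1+a)$. The first inequality follows from \eqref{eq:ent} as $\epsilon\to0$. The second holds because $x^2(1+\log\frac{1+a}x)$ is increasing on $(0,1]$.

(c) Let $h=\ee^f$. The hypothesis gives $\ee^{-ay/2}h\le h_y\le\ee^{ay/2}h$. Hence $Kh\ge\frac b{b+a/2}h\ge\frac23h$. Let $c=j+a/4$, so that $2b=(c+a/2)+(a+c)$. Then
\[
(h-Kh)^2\le\int\ee^{-(c+a/2)y}h_y\,dy\int\ee^{-(a+c)y}\big((Df)^2h\big)_y\,dy\le\frac hc\int\ee^{-ay}\ee^{-cy}\big((Df)^2h\big)_y\,dy .
\]
By Lemma~\ref{lem:shift}, $\E[(h-Kh)^2/Kh]\le3c^{-2}\E[(Df)^2h]$. Sum over $j$ and $e$ in \eqref{eq:ent}.
\end{proof}

Since $\Psi_1(a/2)\le4\Psi_1(a)$, Remark~\ref{rem:sharp} shows that (a) is optimal up to a factor of $8$.

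\subsubsection{A tail bound for the rooted environment}

\begin{thm}[Bernstein bound]\label{thm:tail}
Let $f$ be bounded and continuously differentiable on $(0,1]^E$. Suppose that, everywhere on this set,
\[
\sum_e\Psi_1(a_e/4)(D_ef)^2\le\sigma^2\qquad\text{and}\qquad|D_ef|\le\kappa a_e\quad\text{for all }e,
\]
where $\sigma,\kappa>0$. Then for every $G$, $v_0$ and $A$, and all $t\ge0$,
\[
\P\big(|f(M)-\E f(M)|\ge t\big)\le3\exp\Big(-\min\Big\{\frac{t^2}{108\,\sigma^2},\frac t{12\,\kappa}\Big\}\Big).
\]
\end{thm}

\begin{proof}
Let $\Lambda(\lambda):=\log\E\,\ee^{\lambda(f(\tM)-\E f(\tM))}$. For $0<\lambda\le1/(2\kappa)$, Theorem~\ref{thm:grad}(c) applied to $\lambda f$ says that $(\Lambda(\lambda)/\lambda)'\le3\sigma^2$. Hence $\Lambda(\lambda)\le3\sigma^2\lambda^2$. Apply Markov's inequality with $\lambda=\min\{t/(6\sigma^2),1/(2\kappa)\}$, and repeat for $-f$. This gives
\begin{equation}\label{eq:tailunrooted}
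\P\big(|f(\tM)-\E f(\tM)|\ge t\big)\le2\exp\Big(-\min\Big\{\frac{t^2}{12\sigma^2},\frac t{4\kappa}\Big\}\Big).
\end{equation}

Couple $M$ and $\tM$ as in Lemma~\ref{lem:root}(b). Then $|f(M)-f(\tM)|\le\kappa Y$, where $Y:=\frac12a_{v_0}\log(1/\xi)$. The variable $\xi$ stochastically dominates $\mathrm{Beta}(a_{v_0}/2,1)$, so $\P(Y\ge u)\le\ee^{-u}$. In particular $|\E f(M)-\E f(\tM)|\le\kappa$. If $t\ge3\kappa$, the event in the theorem forces $\kappa Y\ge t/3$ or $|f(\tM)-\E f(\tM)|\ge t/3$, and the claim follows from \eqref{eq:tailunrooted}. If $t<3\kappa$, the claimed bound exceeds $1$.
\end{proof}

\subsection{The $\psi$-field with fixed edge weights}

The ERRW is a vertex-reinforced jump process with independent Gamma edge weights \cite{st}. When those weights are frozen, the environment is described by a field on the vertices. Let $B=(\beta_{ij})$ be any symmetric nonnegative matrix with zero diagonal, and write $2\psi-B$ for $2\operatorname{diag}(\psi)-B$. Sabot, Tarr\`es and Zeng \cite{stz} proved that
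\begin{equation}\label{eq:stz}
p_\beta(\psi)=\Big(\frac2\pi\Big)^{n/2}\frac{\ee^{-\sum_i\psi_i+\sum_{i<j}\beta_{ij}}}{\sqrt{\det(2\psi-B)}}\,\ind(2\psi-B\succ0)
\end{equation}
is a probability density. With $z_i:=\sqrt{1+\lambda_i}$, its Laplace transform is
\begin{equation}\label{eq:lap}
\E\,\ee^{-\lambda\cdot\psi}=\exp\Big(-\sum_{i<j}\beta_{ij}(z_iz_j-1)\Big)\prod_i\frac1{z_i}.
\end{equation}
We keep the notation of \cite{da}; in \cite{stz} the weights are called $W$ and the field is called $\beta$.

We need the conditional laws found in \cite{lw,sz}. Split $V$ into two sets $R$ and $C$, and let
\[
\Xi:=B_{CR}(2\psi_R-B_{RR})^{-1}B_{RC}.
\]
The Neumann series shows that the entries of $\Xi$ are nonnegative and are nonincreasing functions of $\psi_R$. Taking a Schur complement in \eqref{eq:stz} shows that, given $\psi_R$,
\begin{equation}\label{eq:cond}
\big(\psi_i-\tfrac12\Xi_{ii}\big)_{i\in C}\ \text{ has density }p_{\beta'},\qquad\beta'_{ij}:=\beta_{ij}+\Xi_{ij}\quad(i\ne j).
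\end{equation}
In particular, given all the other coordinates, $\psi_i$ is a nonnegative constant plus a $\Gamma(\frac12,1)$ variable. Below, $\gamma$ denotes a $\Gamma(\frac12,1)$ variable independent of everything else.

\subsubsection{Negative dependence}

Parts (a) and (c) of the next theorem are the continuous forms of conditional negative association and negative regression, in the terminology of \cite{pem00}. The proof of (a) is modeled on the interpolation arguments for Gaussian and infinitely divisible laws \cite{pitt,hps}. The reduction to two vertices in (b) is in the spirit of \cite{pou}.

\begin{thm}[Negative dependence of the $\psi$-field]\label{thm:psi}
Let $\psi$ have density $p_\beta$, and let $R\subset V$, possibly empty.
\begin{enumerate}
\item[\emph{(a)}] Given $\psi_R$, the field $\psi_{V\setminus R}$ is negatively associated.
\item[\emph{(b)}] The law $p_\beta$ is stochastically increasing in $\beta$.
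\item[\emph{(c)}] The conditional law of $\psi_{V\setminus R}$ is stochastically decreasing in $\psi_R$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By \eqref{eq:cond} we may take $R=\emptyset$. The measure $\Pi(dy):=(4\pi)^{-1/2}y^{-3/2}\ee^{-y}dy$ on $(0,\infty)$ satisfies $\int(1-\ee^{-\lambda_iy})\Pi(dy)=z_i-1$. Define
\[
J_ih(x):=\int\big(h(x+y\ind_i)-h(x)\big)\,\Pi(dy),\qquad\text{so that}\qquad J_i\,\ee^{-\lambda\cdot x}=-(z_i-1)\,\ee^{-\lambda\cdot x}.
\]

Fix $S\subset V$ and $t\in[0,1]$. Let $\eta_i$ be the total weight joining $i$ to the opposite side of the cut $(S,S^c)$. Sample the field \eqref{eq:stz} with all weights across the cut multiplied by $t$. Then add to each coordinate $i$ an independent inverse Gaussian variable with Laplace transform $\ee^{-(1-t)\eta_i(z_i-1)}$. Call the resulting law $\nu_t$. Since
\[
t(z_iz_j-1)+(1-t)(z_i+z_j-2)=(z_i+z_j-2)+t(z_i-1)(z_j-1),
\]
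the Laplace transforms satisfy
\[
\hat\nu_t(\lambda)=\hat\nu_0(\lambda)\exp\Big(-t\sum_{i\in S,\,j\notin S}\beta_{ij}(z_i-1)(z_j-1)\Big).
\]
Thus $\nu_1=p_\beta$, the marginals on $S$ and on $S^c$ do not depend on $t$, and $\nu_0$ is their product. Moreover, for every polynomial $h$ in the variables $\ee^{-x_i}$,
\[
\frac d{dt}\int h\,d\nu_t=-\sum_{i\in S,\,j\notin S}\beta_{ij}\int J_iJ_jh\,d\nu_t .
\]
Let $f(x_S)$ and $g(x_{S^c})$ be such polynomials, both increasing in $x$ on the orthant. For $i\in S$ and $j\notin S$ we have $J_iJ_j(fg)=(J_if)(J_jg)\ge0$. Hence $\int fg\,d\nu_1\le\int fg\,d\nu_0$, that is, $\covar(f(\psi),g(\psi))\le0$.

For general bounded increasing $f$ and $g$, take their Bernstein polynomials in the variables $\ee^{-x_i}\in[0,1]$, defining the values at $x_i=\infty$ by monotone limits. These polynomials have the same monotonicity, and they converge boundedly at continuity points. A monotone function is continuous Lebesgue-almost everywhere and $\psi$ has a density, so the inequality passes to the limit.

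(b) It suffices to raise one weight $\beta_{ij}$. By \eqref{eq:lap}, this does not change the law of the coordinates outside $\{i,j\}$. Conditioning on them and using \eqref{eq:cond} reduces the claim to two vertices joined by a weight $b$. By continuity we may assume $b>0$. In this case \eqref{eq:stz} says that
\[
(2\psi_i,2\psi_j)\overset{d}{=}(Y,\ b^2/Y+2\gamma),
\]
where $Y$ has density proportional to $x^{-1/2}\ee^{-x/2-b^2/(2x)}$. The variable $b^2/Y$ has density proportional to $x^{-3/2}\ee^{-x/2-b^2/(2x)}$. Both families have monotone likelihood ratio in $b$, so their quantile functions $q_b$ and $\bar q_b$ increase with $b$. Let $\omega$ be uniform on $(0,1)$ and take $Y=q_b(\omega)$. Then $b^2/Y=\bar q_b(1-\omega)$, so both coordinates increase with $b$ in this coupling.

(c) Raising $\psi_R$ lowers both the shifts and the weights in \eqref{eq:cond}. Apply (b).
\end{proof}

\begin{rem}[External fields]
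If $p_\beta$ is tilted by $\ee^{-\lambda\cdot\psi}$ with all $\lambda_i>-1$, then $(z_i^2\psi_i)_i$ has the density \eqref{eq:stz} with weights $\beta_{ij}z_iz_j$. So (a) and (c) hold under every such tilt.
\end{rem}

\subsubsection{A universal Poincar\'e inequality}

The role of the ERRW is now played by the time-changed vertex-reinforced jump process $(Z_t)$. Let $\theta_k(t)^2$ be $1$ plus the time spent at $k$ up to time $t$. The process jumps from $i$ to $j$ at rate $\beta_{ij}\theta_j(t)/(2\theta_i(t))$. We use two published facts, valid when the positive weights form a connected graph.
\begin{itemize}
\item The process $Z$ is a mixture of irreducible Markov jump processes \cite{st}.
\item Let $\chi_k$ be the total jump rate out of $k$ in the random environment. Then $\chi+\gamma\ind_{Z_0}$ has density $p_\beta$ \cite{stz}.
\end{itemize}
The trajectory determines $\chi_k$, as the limiting number of jumps out of $k$ per unit of time spent at $k$.

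\begin{thm}[Poincar\'e inequality for the $\psi$-field]\label{thm:psipoin}
Let $\psi$ have density $p_\beta$, for any $n$ and any weights. If $f$ is bounded and continuously differentiable with bounded gradient, then
\[
\var f(\psi)\le8\sum_{i\in V}\E\big[\psi_i\,(\partial_if(\psi))^2\big].
\]
\end{thm}

\begin{proof}
Add a vertex $\rho$, joined to every $i\in V$ with weight $\epsilon>0$, and start $Z$ at $\rho$. By \eqref{eq:lap}, $\chi_V$ has the law of $\psi$ plus an independent nonnegative vector whose entries have mean $\epsilon/2$. It therefore suffices to prove the inequality for $\chi$, with $f$ not depending on $\chi_\rho$, and to let $\epsilon\to0$. Write $(\G_t)$ for the filtration of $Z$, and set
\[
q(y):=\P(\gamma>y),\qquad Q(y):=\int_1^\infty q(sy)\,\frac{ds}s .
\]

\textbf{Step 1. The posterior martingale.} Condition on $\G_t$, with $Z_t=i$ and $\theta(t)=\theta$. Measure the future time spent at each $k$ in units of $\theta_k^2$. The future is then a process of the same kind, started at $i$, with weights $\beta_{kl}\theta_k\theta_l$ and total rates $\theta_k^2\chi_k$. So, given $\G_t$,
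\begin{equation}\label{eq:post}
(\theta_k^2\chi_k)_k+\gamma\ind_i\ \text{ has the density \eqref{eq:stz} with weights }\beta_{kl}\theta_k\theta_l .
\end{equation}
The same holds at stopping times. This law does not depend on $i$, which is the analogue of Lemma~\ref{lem:step}. Hence $\E[f(\chi+\gamma\theta_i^{-2}\ind_i)\mid\G_t]$ is a function $F^\circ(\theta)$ of $\theta$ alone, and
\[
\E[f(\chi)\mid\G_t]=F^\circ(\theta)-N(i,\theta),\qquad
N(i,\theta):=\E\Big[\int_0^\infty\partial_if(\chi+y\ind_i)\,q(\theta_i^2y)\,dy\,\Big|\,\G_t\Big].
\]
Note that $N(\rho,\theta)=0$.

While $Z$ waits at $i$ for a time $u$, the posterior is tilted by $\ee^{-u\chi_i}$. So the bounded martingale $\E[f(\chi)\mid\G_t]$ is continuously differentiable between the jumps of $Z$, and its quadratic variation is the sum of its squared jumps. When $Z$ jumps from $i$ to $j$, the martingale jumps by $N(i,\theta)-N(j,\theta)$. Therefore
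\[
\var f(\chi)\le\sum_{i\in V}(I_i+O_i),\qquad I_i:=2\,\E\!\!\sum_{\text{arrivals at }i}\!\!N(i,\theta)^2,\qquad O_i:=2\,\E\!\!\sum_{\text{departures from }i}\!\!N(i,\theta)^2 .
\]
Fix $i\in V$, and write $g:=(\partial_if)^2$ and $s:=\theta_i^2$.

\textbf{Step 2. Arrivals.} Since $\int_0^\infty q(sy)\,dy=1/(2s)$, Cauchy--Schwarz gives
\[
2N(i,\theta)^2\le\frac1s\,\E\Big[\int_0^\infty g(\chi+y\ind_i)\,q(sy)\,dy\,\Big|\,\G_t\Big].
\]
Given the environment, the values of $s$ at the successive arrivals at $i$ are $1$, followed by the points of a Poisson process of rate $\chi_i$ on $(1,\infty)$. Hence
\begin{equation}\label{eq:arr}
I_i\le\E\int_0^\infty g(\chi+y\ind_i)\,\big(q(y)+\chi_iQ(y)\big)\,dy .
\end{equation}

\textbf{Step 3. Departures.} Let $b:=\sum_j\beta_{ij}\theta_i\theta_j$, so that departures from $i$ occur at rate $b/(2s)$. By \eqref{eq:post} and \eqref{eq:lap}, when $Z_t=i$ the conditional Laplace transform of $s\chi_i$ is $\ee^{-b(z-1)}$, with $z=\sqrt{1+\lambda}$. Frullani's formula gives
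\begin{align*}
\E\Big[\int_0^\infty\frac{q(sy)}{\chi_i+y}\,dy\,\Big|\,\G_t\Big]
&=\E\Big[\log\frac{s\chi_i+\gamma}{s\chi_i}\,\Big|\,\G_t\Big]
=\int_0^\infty\ee^{-b(z-1)}\Big(1-\frac1z\Big)\frac{d\lambda}\lambda\\
&=\int_1^\infty\frac{2\,\ee^{-b(z-1)}}{z+1}\,dz\le\frac1b .
\end{align*}
Cauchy--Schwarz with the weight $\chi_i+y$ then yields
\[
2\cdot\frac b{2s}\,N(i,\theta)^2\le\frac1s\,\E\Big[\int_0^\infty g(\chi+y\ind_i)\,(\chi_i+y)\,q(sy)\,dy\,\Big|\,\G_t\Big].
\]
Integrate over the time spent at $i$, during which $s$ runs through $(1,\infty)$ at unit speed. This gives
\begin{equation}\label{eq:dep}
O_i\le\E\int_0^\infty g(\chi+y\ind_i)\,(\chi_i+y)\,Q(y)\,dy .
\end{equation}

\textbf{Step 4. Removing the shift.} Given the other coordinates of $\chi+\gamma\ind_\rho$, we have $\chi_i=c+\zeta$ with $c\ge0$ and $\zeta\sim\Gamma(\frac12,1)$, by \eqref{eq:cond}. Let $h\ge0$, and let $k\ge0$ be such that $\ee^yk(y)$ is nonincreasing. A change of variables and \eqref{eq:cheb} give
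\begin{equation}\label{eq:shiftpsi}
\E\int_0^\infty h(\chi+y\ind_i)k(y)\,dy=\E\bigg[h(\chi)\int_0^\zeta\ee^yk(y)\sqrt{\frac\zeta{\zeta-y}}\,dy\bigg]\le2\,\E\bigg[h(\chi)\int_0^\zeta\ee^yk(y)\,dy\bigg].
\end{equation}
The function $\ee^yq(y)=\int_0^\infty\ee^{-u}(\pi(y+u))^{-1/2}du$ is nonincreasing and at most $1$. It follows that $\ee^yQ(y)$ is nonincreasing as well, and
\[
\int_0^\infty\ee^yQ(y)\,dy=\int_1^\infty\big(\E\,\ee^{\gamma/s}-1\big)\frac{ds}s=\int_0^1\big((1-u)^{-1/2}-1\big)\frac{du}u=2\log2 .
\]
Apply \eqref{eq:shiftpsi} with $k=q$ and $h=g$, using $\zeta\le\chi_i$. Apply it again with $k=Q$ and $h(x)=x_ig(x)$. Together with \eqref{eq:arr} and \eqref{eq:dep}, this gives
\[
I_i+O_i\le(2+8\log2)\,\E[\chi_i\,g(\chi)].
\]
Since $2+8\log2<8$, summing over $i$ completes the proof.
\end{proof}

The constant cannot be smaller than $1$, as the case $\beta=0$, $f=\psi_i$ shows after truncation.

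\subsection{What a single trajectory does determine}

We return to the statistical setting of \cite{da}. One infinite trajectory reveals $P$, and hence $U$, but not the individual weights $a_e$. The next result shows that it does estimate the means of global statistics, with an accuracy that improves with the size of the graph. No upper bound on the degrees, the diameter or the weights is needed.

\begin{cor}[Self-averaging]\label{cor:single}
Let $\epsilon>0$.
\begin{enumerate}
\item[\emph{(a)}] For any increasing functions $h_e:(0,1]\to[0,1]$,
\[
\P\bigg(\Big|\frac1{|E|}\sum_e\big(h_e(U_e)-\E h_e(U_e)\big)\Big|\ge\epsilon\bigg)\le2\,\ee^{-2\epsilon^2|E|}.
\]
\item[\emph{(b)}] Suppose that $a_e\ge\underline a>0$ for all $e$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $P$, and let $h\in C^1(\mathbb R)$ satisfy $|h'|\le1$. Then $S:=\frac1n\sum_ih(\lambda_i)$ satisfies
\[
\P\big(|S-\E S|\ge\epsilon\big)\le3\exp\Big(-n\min\Big\{\frac{\epsilon^2}{216\,\Psi_1(\underline a/4)},\frac{\underline a\,\epsilon}{24}\Big\}\Big).
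\]
\end{enumerate}
\end{cor}

\begin{proof}
(a) Repeated use of Theorem~\ref{thm:na} gives $\E\prod_e\ee^{\lambda h_e(U_e)}\le\prod_e\E\,\ee^{\lambda h_e(U_e)}$ for every real $\lambda$. Hoeffding's proof for independent variables therefore applies unchanged.

(b) Since $P$ is similar to $M$, we have $nS=f(M)$ with $f(m)=\tr h(m)$. For $e=\{i,j\}$, $D_ef=2m_e\,h'(m)_{ij}$. The matrix $h'(m)$ has operator norm at most $1$. Hence $|D_ef|\le2$ and $\sum_e(D_ef)^2\le2\tr\big(h'(m)^2\big)\le2n$. Apply Theorem~\ref{thm:tail} with $\sigma^2=2n\Psi_1(\underline a/4)$, $\kappa=2/\underline a$ and $t=n\epsilon$.
\end{proof}

\section{Open Problems and Future Directions}

We have shown that, in the coordinates $U_e$, the magic formula is negatively associated and concentrates like a product of Gamma laws on every graph, and that the $\psi$-field has similar properties. Two refinements are not settled by our arguments.

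\medskip
\textbf{Question 1. Conditioning on Edges}

Does $U$ remain negatively associated after conditioning on some of its coordinates, and does it have negative regression? Theorem~\ref{thm:psi} gives both properties for $\psi$ because the family \eqref{eq:stz} is closed under conditioning, up to a shift. The family \eqref{eq:unrooted} is not, and the proof of Theorem~\ref{thm:na} gives no control of the steps that cross a conditioned edge.

\medskip
\textbf{Question 2. Sharp Inequalities for the $\psi$-Field}

The best constant in Theorem~\ref{thm:psipoin} lies between $1$ and $8$. Is it $1$? On any bipartite graph, \eqref{eq:lap} shows that the sum of $\psi$ over one side minus its sum over the other would give equality. One may also ask whether $\ent f(\psi)^2\le C\sum_i\E[\psi_i(\partial_if(\psi))^2]$ holds with a universal constant $C$.

\begin{thebibliography}{99}

\bibitem{ack} O.~Angel, N.~Crawford and G.~Kozma. Localization for linearly edge reinforced random walks. \emph{Duke Math. J.} 163 (2014).

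\bibitem{bl} S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} 107 (1997).

\bibitem{ce} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{Proc. FOCS} (2022).

\bibitem{dr} P.~Diaconis and S.~Rolles. Bayesian analysis for reversible Markov chains. \emph{Ann. Statist.} 34 (2006).

\bibitem{da} Q.~Ding and V.~Anantharam. On statistical estimation of edge-reinforced random walks. arXiv:2503.06115.

\bibitem{da2} Q.~Ding and V.~Anantharam. An information-theoretic analysis of edge-reinforced random walks. arXiv:2605.21853.

\bibitem{dst} M.~Disertori, C.~Sabot and P.~Tarr\`es. Transience of edge-reinforced random walk. \emph{Comm. Math. Phys.} 339 (2015).

\bibitem{djr} D.~Dubhashi, J.~Jonasson and D.~Ranjan. Positive influence and negative dependence. \emph{Combin. Probab. Comput.} 16 (2007).

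\bibitem{hps} C.~Houdr\'e, V.~P\'erez-Abreu and D.~Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4 (1998).

\bibitem{jp} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11 (1983).

\bibitem{kr} M.~Keane and S.~Rolles. Edge-reinforced random walk on finite graphs. In \emph{Infinite Dimensional Stochastic Analysis (Amsterdam, 1999)} (2000).

\bibitem{lw} G.~Letac and J.~Weso\l owski. Multivariate reciprocal inverse Gaussian distributions from the Sabot--Tarr\`es--Zeng integral. arXiv:1709.04843.

\bibitem{mor} F.~Merkl, A.~\"Ory and S.~Rolles. The `magic formula' for linearly edge-reinforced random walks. \emph{Statist. Neerlandica} 62 (2008).

\bibitem{pem88} R.~Pemantle. Phase transition in reinforced random walk and RWRE on trees. \emph{Ann. Probab.} 16 (1988).

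\bibitem{pem00} R.~Pemantle. Towards a theory of negative dependence. \emph{J. Math. Phys.} 41 (2000).

\bibitem{psv} Y.~Peres, M.~Singh and N.~Vishnoi. Random walks in polytopes and negative dependence. \emph{Proc. ITCS} (2017).

\bibitem{pitt} L.~Pitt. Positively correlated normal variables are associated. \emph{Ann. Probab.} 10 (1982).

\bibitem{pou} R.~Poudevigne. Monotonicity and phase transition for the VRJP and the ERRW. arXiv:1911.02181.

\bibitem{st} C.~Sabot and P.~Tarr\`es. Edge-reinforced random walk, vertex-reinforced jump process and the supersymmetric hyperbolic sigma model. \emph{J. Eur. Math. Soc.} 17 (2015).

\bibitem{stz} C.~Sabot, P.~Tarr\`es and X.~Zeng. The vertex reinforced jump process and a random Schr\"odinger operator on finite graphs. \emph{Ann. Probab.} 45 (2017).

\bibitem{sz} C.~Sabot and X.~Zeng. A random Schr\"odinger operator associated with the vertex reinforced jump process on infinite graphs. \emph{J. Amer. Math. Soc.} 32 (2019).

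\end{thebibliography}

\end{document}
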